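# Learning Nonlinear Latent Dynamics from One Cross-Section of a 1-Factor Measurement Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement models are built in order to learn how latent variables affect one another. Pure measurement models can be found even when the latents interact nonlinearly and through feedback, but in that generality the distribution of the latents does not say which causes which. We show that the missing information is in the same cross-sectional data when some indicators respond to their latents gradually. Let the latents follow any stationary diffusion with smooth coefficients, nondegenerate noise, finite variance and a connected correlation graph. Let each latent have three pure indicators that respond at once and nine that respond at unknown finite rates. We give an algorithm, *FindLatentDynamics* (FLD), that recovers the number of latents, the clusters, the rates, and the entire drift and diffusion functions, up to units, from the distribution of the indicators at a single time. It is correct for almost all measurement parameters, under a standard deconvolution condition. No linearity, acyclicity, sparsity or faithfulness is assumed among the latents, and their shocks may be correlated and state dependent.

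## 1. INTRODUCTION

A researcher who gives a survey on stress and depression wants to know whether stress causes depression, depression causes stress, or each sustains the other. The FindOneFactorClusters (FOFC) algorithm of Kummerfeld and Ramsey [12] addresses the first half of this task. It finds the items that purely measure each latent, and it allows nonlinear and cyclic relations among the latents. The second half is left to MIMBuild [19], which assumes linearity and acyclicity and returns an equivalence class. In the very setting that FOFC opened up, the causal question therefore goes unanswered.

Later methods handle latent hierarchies [5], nonlinear models up to Markov equivalence [14], and linear non-Gaussian cycles up to distributional equivalence [3]. They share a basic limit. Indicators that depend only on the present values of the latents reveal at most the distribution of those values, and very different dynamics have the same stationary distribution [22].

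Work on causal diffusions [15] escapes this limit by using interventions or by restricting the mechanism. One restriction is linear drift [4, 6, 16]. The strongest nonparametric results that we know for a single stationary distribution are those of Schwank and Drton [17, 18]. They identify the drift under regularity conditions when the variables are observed directly, the noise is known, and the graph is given and is acyclic or, under a convexity condition, free of 2-cycles.

We leave the mechanism unrestricted and use a property of the indicators instead: they respond at different speeds. Present mood may follow depression at once, while body weight follows it over weeks. Biologists have used such differences. RNA velocity [13] estimates a cell's direction of change from two forms of a transcript. Joly-Smith, Wang and Hilfinger [10], the closest precedent, use reporters with unequal lifetimes to detect feedback and oscillation through covariance inequalities. They also obtain lifetime ratios from additional reporters, and observe that infinitely many reporters would determine an autocorrelation function.

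This paper proves that twelve pure indicators per latent determine the whole nonlinear system. The clusters, loadings, response rates and error distributions are all unknown, and any number of further indicators may have cross-loadings or correlated errors. The exceptional set of measure zero lies among the measurement parameters, so no latent system satisfying our assumptions is excluded as unfaithful. These are results about population distributions, and we report no experiments.

### 1.1 Dynamic Structural Equation Models

A *latent diffusion* is a stationary process $L(t)\in\mathbb R^k$, $t\in\mathbb R$, with mean zero and finite variance, that solves

$$dL=f(L)\,dt+D(L)^{1/2}\,dW. \tag{1}$$

Here $W$ is a Brownian motion, $f$ and $D$ are infinitely differentiable, and $D(z)$ is positive definite for every $z$. The generator is

$$\mathcal A=\sum_c f_c\,\partial_c+\tfrac12\sum_{c,d}D_{cd}\,\partial_c\partial_d,$$

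and $\mathcal A^*$ is its formal adjoint.

The causal graph has an edge $L_d\to L_c$ when $f_c$ or $D_{cc}$ depends on $z_d$. It may contain any cycles. Off-diagonal entries of $D$ represent shared shocks. Under Lipschitz conditions, the generator also determines the distributions that result from interventions [20].

### 1.2 Measurement Models with Slow Indicators

For a *rate* $a\in(0,\infty)$, let

$$Y_c(a)=\int_0^\infty a e^{-as}L_c(-s)\,ds.$$

This is the value at time $0$ of the stationary solution of

$$\dot Y=a\,(L_c-Y). \tag{2}$$

Put $Y_c(\infty)=L_c(0)$, which is the mean-square limit of $Y_c(a)$. When no time is shown, the time is $0$.

Each respondent is an independent copy of the system and is observed once. The indicators are

$$X_i=\sum_{c\in pa(i)}\lambda_{ic}\,Y_c(a_i)+\epsilon_i,$$

where $pa(i)$ is a nonempty set of latents. An indicator is *prompt* if $a_i=\infty$ and *slow* otherwise. In a classical measurement model all indicators are prompt.

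The errors have mean zero and finite variance, and are independent of the process $L$. Some pairs of indicators are joined by *error edges*, with covariances $\theta_{ij}$. The errors of any set of indicators with no error edge among them are jointly independent.

An indicator is *pure* if it has one parent and no error edge. We write $\lambda_i$ for the loading of an indicator with one parent. The *diagram* consists of the parent sets, the error edges, and the division into prompt and slow indicators.

## 2. LAG CONSTRAINTS

The algorithm uses linear equations that play the role for slow indicators that vanishing tetrads play for prompt ones. Write

$$\Phi=cov(L),\qquad G_{cd}(y)=cov(L_c,Y_d(y)),\qquad K_{cd}(x,y)=cov(Y_c(x),Y_d(y)).$$

These functions are analytic in the rates, and $G(y)\to\Phi$ as $y\to\infty$. The first lemma gives balance relations of a known kind [9, 10].

**LEMMA 1.** *For finite rates $x,y$ and bounded continuous $g$,*

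$$(x+y)K_{cd}(x,y)=x\,G_{cd}(y)+y\,G_{dc}(x), \tag{3}$$

$$E\big[(L_c-Y_c(x))\,g(Y_c(x))\big]=0. \tag{4}$$

PROOF. By stationarity, the time derivative of $Y_c(x)Y_d(y)$ has mean zero. So does the time derivative of an antiderivative of $g$ evaluated at $Y_c(x)$. Compute both using (2). □

**LEMMA 2.** *The variables $Y_c(a)$, for $1\le c\le k$ and $0<a\le\infty$, are linearly independent. Moreover,*

$$\liminf_{y\to\infty}\;y\,\big(\Phi_{cc}-G_{cc}(y)\big)>0. \tag{5}$$

PROOF. A finite relation $\sum\gamma_{c,a}Y_c(a)=0$ holds at all times, by stationarity and continuity. Its slow terms have continuously differentiable paths, so $\sum_c\gamma_{c,\infty}L_c$ has zero quadratic variation. Since $D$ is positive definite, every $\gamma_{c,\infty}$ is zero.

Differentiate the remaining relation and repeat the argument. This gives $\sum_a a\gamma_{c,a}=0$ for each $c$, and the new relation $\sum a\gamma_{c,a}Y_c(a)=0$. Continuing, $\sum_a a^r\gamma_{c,a}=0$ for all $r\ge1$. Hence all coefficients vanish.

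For (5), let $\delta(s)=E(L_c(s)-L_c(0))^2$. Sums of squared increments over $[0,1]$ converge in probability to the quadratic variation. Fatou's lemma therefore gives $\liminf_{s\downarrow0}\delta(s)/s\ge E\,D_{cc}(L)>0$. Now use $\Phi_{cc}-G_{cc}(y)=\frac12\int_0^\infty ye^{-ys}\delta(s)\,ds$. □

Thus $\Phi$ is positive definite, and $G_{cc}(x)=K_{cc}(x,x)$ is positive and not constant. No minor $\det[K_{cc}(x_r,y_s)]$ vanishes identically, since it is a Gram determinant when $x_r=y_r$ for all $r$. In particular, tetrads among pure slow indicators of one latent generically fail to vanish.

Let $\sigma_{ij}=cov(X_i,X_j)$ and $v_{ci}=cov(L_c,X_i)$. A *labelled set* is a set $\mathbf S$ of indicators with a proposed parent $\kappa(i)$ for each member. Its *lag system* is

$$(\alpha_i+\alpha_j)\,\sigma_{ij}=\beta_i\,v_{\kappa(i)j}+\beta_j\,v_{\kappa(j)i}\qquad(i\ne j\text{ in }\mathbf S). \tag{6}$$

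This is a homogeneous linear system in the unknowns $(\alpha_i,\beta_i)$. Suppose that every member has one parent, the labels are correct, and there is no error edge within $\mathbf S$. Then (3) says that $(\alpha_i,\beta_i)=(a_i,a_i\lambda_i)$ solves (6). We call this the *true solution*.

## 3. ALGORITHM

A small example shows why slow indicators carry causal information. Let

$$dL_1=-L_1\,dt+\sqrt2\,dW_1,\qquad dL_2=(L_1-L_2)\,dt+dW_2.$$

The latents are jointly Gaussian with unit variances and correlation $1/2$. Exchanging their roles leaves this distribution unchanged, so prompt indicators cannot orient the edge. However, $cov(L_2,Y_1(1))=1/2$, while $cov(L_1,Y_2(1))=1/4$. FLD turns asymmetries of this kind into a reconstruction of (1).

FLD first calls *FindPromptClusters*, a variant of FOFC's search for pure triples. It accepts a triple if $\sigma_{il}\sigma_{jl'}=\sigma_{il'}\sigma_{jl}$ for every two members $i,j$ and all $l,l'\notin\{i,j\}$. Overlapping triples are merged, and each resulting cluster defines a latent.

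One member $q_c$ of cluster $c$ is given loading $1$, which fixes the unit of $L_c$. Another member $q$ has loading $\lambda_q=\sigma_{qq'}/\sigma_{q_cq'}$, where $q'$ is a third member. Then $v_{ci}=\sigma_{qi}/\lambda_q$ for any member $q\neq i$, and $\Phi_{cd}=v_{cq_d}$. Write $v_i=(v_{1i},\dots,v_{ki})^T$.

*FindSlowClusters* next screens the remaining indicators. It calls $i$ a *candidate* if $i$ belongs to a set $\mathbf S$ of eight of them, all given the same label, such that:

- $\sigma_{il}-v_i^T\Phi^{-1}v_l\ne0$ for every $l\in\mathbf S\setminus\{i\}$;
- the lag system of $\mathbf S\setminus\{i\}$ has a one-dimensional solution space;
- the lag system of $\mathbf S$ has a solution with every $\alpha_l>0$.

It then compares indicators by substitution. A *test* is one of two objects, formed from candidates and members of prompt clusters:

- two disjoint sets of equal size at most 3, whose *score* is the nullity of the covariance matrix between them;
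- a labelled set of size at most 16, whose *score* is the dimension of the solution space of its lag system.

Write $i\preceq j$ if replacing $i$ by $j$, in the same position and with the same label, never lowers the score of a test that contains $i$ and not $j$. The idea is that a pure indicator satisfies every constraint that an impure indicator of the same latent satisfies. The algorithm keeps the candidates that are maximal in this comparison.

**Algorithm 1: FindLatentDynamics**

```
Data: the distribution of X
Result: clusters, loadings, rates, f, D
(PromptClusters, v, Φ) = FindPromptClusters(σ)
SlowClusters = FindSlowClusters(σ, v, Φ)
solve (6) on the union of SlowClusters, with the first α equal to 1
set a_i = α_i and λ_i = β_i / α_i
choose one slow indicator of each latent
compute the law of (L, Y) from (12) and (13)
solve (8) at each point, and obtain f and D from (9)
```

**Algorithm 2: FindSlowClusters**

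```
Data: σ, v, Φ
Result: SlowClusters
for each candidate i do
    if every candidate j with i ⪯ j also has j ⪯ i then
        put i in the cluster c for which i ⪯ q_c
```

The clustering uses polynomially many tests of bounded size, although the degree of the polynomial is large.

## 4. CORRECTNESS

Theorem 1 is the central result. It concerns diffusions alone and can be used apart from measurement models. Theorems 2–4 recover the measurement model, and Theorem 5 combines the four.

### 4.1 Definitions and Assumptions

Two latents $L_c,L_d$ are *linked* if $cov(L_c(s),L_d(0))$ is not constant in $s\in\mathbb R$. If they are not linked, $K_{cd}$ is constant. We assume the following.

**A1.** $L$ is a latent diffusion, and the graph of linked pairs is connected.

**A2.** Every latent has at least three pure prompt indicators and nine pure slow indicators.

**A3.** Either no indicator's characteristic function has a real zero, or $Ee^{\eta|X_i|}<\infty$ for all $i$ and some $\eta>0$.

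A nondegenerate stationary diffusion is ergodic, so correlated latents are linked. The connectivity in A1 is therefore weaker than the assumption in [12] that all indicators are correlated. Some such condition is needed, because independent subsystems have unrelated units of time.

The *measurement parameters* are the loadings, the finite rates, and the $\theta_{ij}$ on error edges. A statement holds *generically* if, for each latent diffusion and diagram, it holds outside a Lebesgue null set of these parameters. An analytic function that vanishes on a set of positive measure vanishes identically. This has two consequences.

**Specialization.** The generic nullity of a matrix of analytic functions is its smallest nullity. Giving parameters special values, or letting a rate tend to infinity, cannot lower it.

**Interpolation.** Fix an $r$-dimensional space of analytic functions of a rate. Generically, a member that vanishes at $r$ of the rates vanishes identically, because the determinant of a basis evaluated at $r$ points is not identically zero. By Fubini's theorem, the space may depend on other parameters.

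### 4.2 Theorems and Proofs

We begin with an elliptic estimate. Call a family of functions *smoothly bounded* if its derivatives of each order, including order zero, are uniformly bounded on each compact set.

**LEMMA 3.** *Let $w_\tau$, $\tau\ge1$, be smooth functions that are bounded in $L^1(\mathbb R^k)$. If $h_\tau=(\tau-\mathcal A^*)w_\tau$ is smoothly bounded, then so is $\tau w_\tau$.*

PROOF. Let $\chi,\chi'$ be smooth compactly supported cutoffs, with $\chi'=1$ near the support of $\chi$. Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s$. Gårding's inequality [21, Chapter 7] gives, for each integer $s$, constants $\delta,C>0$ such that

$$-\langle\mathcal A^*g,g\rangle_s\ge\delta\|g\|_{s+1}^2-C\|g\|_s^2$$

for all smooth $g$ supported in the support of $\chi$.

Take $g=\chi w_\tau$. Then $(\tau-\mathcal A^*)g=\chi h_\tau-[\mathcal A^*,\chi]w_\tau$. The commutator has order one, so its term has $H^{s-1}$ norm at most $C\|\chi'w_\tau\|_s$. Pair the equation with $g$ in $H^s$ and apply Young's inequality. This gives

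$$\|\chi w_\tau\|_{s+1}+\tau^{1/2}\|\chi w_\tau\|_s\le C\big(\tau^{-1/2}\|\chi h_\tau\|_s+\|\chi'w_\tau\|_s\big),$$

with $C$ independent of $\tau$.

Since $L^1$ embeds in $H^{-k}$, the first term on the left and induction on $s$ show that $w_\tau$ is locally bounded in every $H^s$. The second term then shows that it is locally $O(\tau^{-1/2})$ in every $H^s$. Inserting that bound on the right improves it to $O(\tau^{-1})$. Sobolev embedding completes the proof. □

**THEOREM 1 (A CROSS-SECTION DETERMINES THE DYNAMICS).** *For every latent diffusion $L$, the following holds for almost every $a\in(0,\infty)^k$. Let $Y=(Y_1(a_1),\dots,Y_k(a_k))$. Any latent diffusion that gives the same joint law to $(L(0),Y)$ at these rates has the same $f$ and $D$. The coefficients are given explicitly by (8) and (9).*

The proof draws on moment conditions from generators [7] and on time reversal [8]. It also borrows two ideas from inverse problems: reading the coefficients of an operator from solutions with independent derivatives [2], and obtaining that independence by analyticity in a parameter [1].

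PROOF. *Step 1: equations for conditional moments.* For a multi-index $n$ with $|n|\le2$, define the finite signed measure $p_n(dz)=E[Y^n;\,L\in dz]$. Let $g$ be smooth with compact support, and apply Itô's formula to $g(L)Y^n$ on $[0,1]$.

On that interval, $|Y_c|$ is at most its initial value plus $a_c\int_0^1|L_c|\,dt$, which is square integrable. The stochastic integral therefore has mean zero, by the Burkholder–Davis–Gundy inequality. Stationarity gives

$$E[\mathcal Ag(L)\,Y^n]+\sum_c n_ca_c\,E\big[g(L)\,(L_cY^{n-e_c}-Y^n)\big]=0.$$

In the sense of distributions, this says

$$(n\cdot a-\mathcal A^*)\,p_n=\sum_c n_ca_c\,z_c\,p_{n-e_c}. \tag{7}$$

By elliptic regularity and induction on $|n|$, each $p_n$ is a smooth function. The stationary density $p=p_0$ is everywhere positive, by the strong maximum principle.

Put $u_n=p_n/p$, so that $u_n(z)=E[Y^n\mid L=z]$. Define $\tilde{\mathcal A}u=p^{-1}\mathcal A^*(pu)$. Then (7) becomes

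$$\tilde{\mathcal A}u_n=\sum_c n_ca_c\,(u_n-z_cu_{n-e_c}),\qquad 1\le|n|\le2. \tag{8}$$

Since $\mathcal A^*p=0$,

$$\tilde{\mathcal A}=\sum_c\tilde f_c\,\partial_c+\tfrac12\sum_{c,d}D_{cd}\,\partial_c\partial_d,\qquad f_c=-\tilde f_c+\frac1p\sum_d\partial_d(D_{cd}\,p). \tag{9}$$

At each point $z$, (8) is a square linear system for the $k+k(k+1)/2$ coefficients of $\tilde{\mathcal A}$. Its matrix is

$$J(z,a)=\big[\partial^m u_n(z)\big]_{1\le|n|,|m|\le2}.$$

The matrix and the right side are determined by $a$ and the law of $(L,Y)$. It remains to show that $J$ is invertible on a dense set.

*Step 2: fast rates.* Take $a=(t,\dots,t)$ with $t\ge1$, and let $w_n=p_n-z^np$. These functions are bounded in $L^1$, because $EY_c^2\le EL_c^2$. Also $w_0=0$, and (7) gives

$$(|n|t-\mathcal A^*)\,w_n=\mathcal A^*(z^np)+\sum_c n_c\,z_c\,t\,w_{n-e_c}.$$

For $|n|=1$ the right side does not depend on $t$, so $tw_n$ is smoothly bounded by Lemma 3. The right side for $|n|=2$ is then smoothly bounded, and Lemma 3 applies again.

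Hence $u_n\to z^n$ with all derivatives, locally uniformly, as $t\to\infty$. The matrix $[\partial^mz^n]$ is triangular with diagonal entries $n!$. So for every $z$, $\det J(z,a)\to2^k$.

*Step 3: almost all rates.* The map $a_c\mapsto Y_c(a_c)$ is holomorphic from the right half-plane into the square-integrable random variables. Thus $p_n$ is holomorphic in $a$ as a finite complex measure, and (7) extends to complex $a$.

Interior elliptic estimates applied to (7) show that $p_n$ is smoothly bounded when $a$ ranges over a compact set. Mollifying in $z$ then expresses $\partial^mp_n(z)$ as a locally uniform limit of holomorphic functions of $a$. Therefore $\det J(z,\cdot)$ is analytic on $(0,\infty)^k$. By Step 2, its zero set is null.

Remove these zero sets for all $z\in\mathbb Q^k$. For each remaining $a$, the matrix $J(z,a)$ is invertible on a dense open set of $z$. There (8) determines $\tilde f$ and $D$. Continuity determines them everywhere, and (9) gives $f$. A second diffusion with the same law of $(L,Y)$ satisfies the same equations, so it has the same coefficients. □

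Theorem 1 takes the rates as known and the variables as observed without error. We now remove both conditions. Rescaling an indicator or a latent only rescales the corresponding $\beta$'s in (6). In calculations we may therefore take the loadings of one-parent indicators to be $1$.

**THEOREM 2 (UNIQUENESS OF RATES).** *Let $\mathbf S$ consist of slow one-parent indicators, correctly labelled, with no error edge among them. Suppose each label that occurs does so at least seven times. Generically, every solution of the lag system has the form*

$$(\alpha_i,\beta_i)=t_{\kappa(i)}\,(a_i,a_i\lambda_i),$$

*where $t_c=t_d$ whenever $L_c$ and $L_d$ are linked.*

PROOF. First consider the members with one label $c$. Put $h_i=a_i/G_{cc}(a_i)$ and $\gamma_i=\beta_i/G_{cc}(a_i)$. By (3), the system (6) becomes

$$(\alpha_i+\alpha_j)(h_i+h_j)=(a_i+a_j)(\gamma_i+\gamma_j)\qquad(i\ne j).$$

With $w_i=\alpha_ih_i-a_i\gamma_i$, this is the matrix identity

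$$\alpha h^T+h\alpha^T-a\gamma^T-\gamma a^T+w\mathbf 1^T+\mathbf 1w^T=4\,\mathrm{diag}(w).$$

Let $V=\mathrm{span}(\mathbf 1,a,h)$, of dimension $r\le3$. The left side vanishes as a bilinear form on $V^\perp$. Hence $\mathrm{diag}(w)\,\xi\in V$ for every $\xi\in V^\perp$.

By interpolation, a nonzero vector in $V$ has at most $r-1$ zero entries. It follows that any $r+1$ coordinates are exactly the support of some $\xi\in V^\perp$. For such a $\xi$, the vector $\mathrm{diag}(w)\xi$ has at least $7-(r+1)\ge r$ zero entries, so it is zero. Thus $w=0$.

The identity now says that the product of the linear forms $\alpha$ and $h$ equals the product of the linear forms $a$ and $\gamma$. Since $G_{cc}$ is not constant, $h$ is not proportional to $a$. Unique factorization gives $\alpha=t_ca$ and $\gamma=t_ch$, that is, $\beta=t_ca$.

Finally, take members with labels $c\ne d$ and rates $x,y$. By (3), their equation reduces to

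$$(t_c-t_d)\,\big(G_{dc}(x)-G_{cd}(y)\big)=0.$$

By uniqueness of Laplace transforms, the second factor vanishes identically only if $L_c$ and $L_d$ are not linked. □

**THEOREM 3.** *Under A2, generically, FindPromptClusters accepts a triple if and only if it consists of pure prompt indicators of one latent.*

PROOF. Such a triple clearly satisfies the required tetrad constraints. Conversely, let $i,j$ belong to an accepted triple, so that their tetrads vanish identically. Choose $c\in pa(i)$ and $d\in pa(j)$, and set the other loadings of $i$ and $j$ to zero.

Let $l,l'$ range over the other pure slow indicators, with arbitrary rates. The tetrads show that a nontrivial combination of $Y_c(a_i)$ and $Y_d(a_j)$ is uncorrelated with every $Y_b(x)$, $x<\infty$. The combination lies in the closed span of those variables, so it is zero. Finite rates can be varied independently, so Lemma 2 forces $c=d$ and $a_i=a_j=\infty$. Thus $i$ and $j$ are prompt and have the same single parent.

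Suppose $i$ has an error edge to some $l$. Choose $j\ne l$ among the other two members of the triple, and let $l'$ be a pure slow indicator of $L_c$. The tetrad for $i,j,l,l'$ contains $\theta_{il}$ with the nonzero coefficient $\sigma_{jl'}$. This is a contradiction. □

**THEOREM 4.** *Under A2, generically, FindSlowClusters keeps every pure slow indicator. Every indicator that it keeps is slow, has one parent, and is assigned to that parent alone. No two kept indicators share an error edge.*

PROOF. *Step 1: all pure slow indicators are candidates, and all candidates are slow.*

Take eight pure slow indicators of $L_c$. The two conditions on lag systems hold by Theorem 2. The partial covariances in the first condition are not identically zero: at equal rates and unit loadings they equal the residual variance of $Y_c(a)$ after linear regression on $L$, which is positive by Lemma 2.

If $i$ is prompt, then $\sigma_{il}-v_i^T\Phi^{-1}v_l=\theta_{il}$. To be a candidate, $i$ must therefore have error edges to the other seven members of $\mathbf S$. Fix every parameter except these seven covariances. The solution on $\mathbf S\setminus\{i\}$ is then fixed up to scale. Equation (6) confines $(\sigma_{il})_l$ to a family with the two parameters $\alpha_i,\beta_i$, which is a null subset of $\mathbb R^7$.

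*Step 2: if $i$ is a candidate and $j$ is pure with parent in $pa(i)$, then $i\preceq j$.*

Set the error covariances and other loadings of $i$ to zero. Give it the loading and rate of $j$, taking a limit if $j$ is prompt. Now apply specialization.

For the remaining steps, consider tests whose members each have one parent and share no error edges. The generic score of such a test depends only on its *pattern*: the parent, position and label of each member, and whether it is prompt or slow. A2 supplies enough pure indicators to form every pattern used below.

*Step 3: if $j$ is a pure slow indicator of $L_c$, $i$ is a candidate, and $j\preceq i$, then $pa(i)=\{c\}$.*

Suppose that $d\in pa(i)$ with $d\ne c$. Apply $j\preceq i$ to a test consisting of $j$ and pure indicators other than $i$, and then specialize the loadings of $i$. This shows that changing the parent of one slow member of a pattern from $c$ to $d$ cannot lower its score.

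If the $3\times3$ minors of $K_{cd}$ vanished identically, three such changes would show the same for $K_{dd}$, contrary to Lemma 2. So these minors are not identically zero.

Start next with nine slow indicators of $L_c$, all labelled $c$, and change two parents to $d$. The resulting lag system has a nonzero solution. On the seven unchanged members it is $t$ times the true solution, by Theorem 2.

Let a changed member have rate $y$ and unknowns $(\alpha,\beta)$. Take its equation with an unchanged member of rate $x$, and subtract $t$ times (3):

$$(\alpha-ty)\,K_{cd}(x,y)=\beta\,G_{cc}(x)-ty\,G_{dc}(x).$$

By interpolation this holds for all $x$. If $\alpha\ne ty$ on a set of parameters of positive measure, then $K_{cd}(\cdot,y)$ lies in the span of $G_{cc}$ and $G_{dc}$ for a set of $y$ of positive measure. The $3\times3$ minors would then vanish identically. So generically $\alpha=ty$ and $\beta G_{cc}=tyG_{dc}$.

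Since the solution is nonzero, $t\neq0$, and we take $t=1$. Letting $x\to\infty$ gives $\beta=\rho y$, where $\rho=\Phi_{dc}/\Phi_{cc}$. The equation between the two changed members, of rates $y$ and $y'$, is now

$$yH(y')+y'H(y)=0,\qquad H=G_{dd}-\rho\,G_{cd}.$$

It holds generically, hence identically, and setting $y=y'$ gives $H=0$. Letting $y\to\infty$ yields $\Phi_{cc}\Phi_{dd}=\Phi_{cd}^2$. This contradicts the positive definiteness of $\Phi$.

*Step 4: in the situation of Step 3, $i$ has no error edge to a one-parent candidate.*

Suppose it has an error edge to such a candidate $l$, with parent $d$.

First let $L_c$ and $L_d$ be unlinked, so that $d\ne c$ and $K_{cd}$ is a constant $\psi$. If $\psi=0$, then $\sigma_{jl}=0$ but $\sigma_{il}=\theta_{il}\ne0$. If $\psi\ne0$, take further pure slow indicators $j'$ of $L_c$ and $l'$ of $L_d$. The minor on $\{j,j'\}\times\{l,l'\}$ vanishes, but it becomes $\theta_{il}\sigma_{j'l'}\ne0$ when $i$ replaces $j$. Both cases contradict $j\preceq i$.

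Otherwise, form a correctly labelled set from $j$, $l$, seven other pure slow indicators of $L_c$, and, if $d\ne c$, seven of $L_d$. Its score is positive. Replace $j$ by $i$ and consider any solution. Apply Theorem 2 once without $i$ and once without $l$. This shows that the solution is $t(a_r,a_r\lambda_r)$ for every member $r$, with a common $t$.

The equation between $i$ and $l$ then reads $t(a_i+a_l)\theta_{il}=0$. So the score has fallen to zero, again a contradiction.

*Step 5: if $i$ is a candidate with $pa(i)=\{c\}$ and $d\neq c$, then $i\not\preceq q_d$.*

Otherwise, changing a slow indicator of $L_c$ in a pattern into a prompt indicator of $L_d$ cannot lower the score.

If the latents are unlinked, use the same two minors as in Step 4, with pure slow indicators of $L_d$ as columns. Changing one row turns a vanishing minor into $G_{dd}(y)$ when $\psi=0$, and into $\psi\,(G_{dd}(y)-G_{dd}(y'))$ when $\psi\ne0$. Both are generically nonzero, a contradiction.

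If they are linked, start with nine slow indicators of $L_c$ and seven of $L_d$, correctly labelled. Change two of the nine into prompt indicators of $L_d$, still labelled $c$. There must be a nonzero solution. On the fourteen slow members it is $t$ times the true solution.

Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the unknowns of the two prompt members. By interpolation, their equations with the slow members give, for all $x$ and $y$,

$$\alpha\,G_{dc}(x)-\beta\,G_{cc}(x)=tx\,\big(\Phi_{cd}-G_{dc}(x)\big), \tag{10}$$

$$\alpha\,G_{dd}(y)-\beta\,G_{cd}(y)=ty\,\big(\Phi_{dd}-G_{dd}(y)\big), \tag{11}$$

and likewise for $(\alpha',\beta')$. The equation between the two prompt members is $(\alpha+\alpha')\Phi_{dd}=(\beta+\beta')\Phi_{cd}$.

Add the two versions of (11) and let $y\to\infty$. The left side tends to zero, so $t=0$ by (5). The limits of (10) and (11) now say that $\alpha L_d-\beta L_c$ is uncorrelated with both $L_c$ and $L_d$. Hence $\alpha=\beta=0$, and similarly $\alpha'=\beta'=0$. The solution is zero, a contradiction.

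*Conclusion.* Let $j$ be pure and slow. If $j\preceq i$ for a candidate $i$, then $i$ has the same parent by Step 3, so $i\preceq j$ by Step 2. Thus $j$ is kept.

Conversely, let $i$ be kept, and choose a pure slow $j$ with parent in $pa(i)$. Then $i\preceq j$, and hence $j\preceq i$. By Steps 3 and 4, kept indicators have one parent each and share no error edges. By Steps 2 and 5, each is assigned to its parent and to no other latent. □

**THEOREM 5 (FLD IS SOUND AND COMPLETE).** *Fix any latent diffusion and diagram satisfying A1 and A2. For almost all measurement parameters, and all error distributions for which A3 holds, FLD recovers the following from the distribution of $X$:*

1. *the number of latents;*
2. *a pure 1-factor measurement submodel containing every pure indicator, with each member's parent, loading and rate;*
3. *the functions $f$ and $D$, and hence the causal graph of the latents, including all of its cycles.*

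*The recovery is exact up to the order of the latents, a nonzero scale factor for each latent, and one common unit of time.*

PROOF. Theorem 3 gives the number of latents and their prompt clusters, and hence $v$ and $\Phi$. Theorem 4 gives the slow clusters.

By Theorem 2 and A1, the lag system on the union of the slow clusters has only the multiples of the true solution as solutions. Setting the first $\alpha$ to $1$ chooses the unit of time. The algorithm therefore obtains the correct rates and loadings.

It remains to remove the errors, for which we adapt Kotlarski's argument [11]. Divide each clustered indicator by its loading. A member of cluster $c$ is then $X_j=T_j+\epsilon_j$, where $T_j=Y_c(a_j)$. Let $q\ne j$ be a prompt member of that cluster. Write $\varphi$ for characteristic functions and $\iota=\sqrt{-1}$. Then

$$E\big[X_qe^{\iota\xi X_j}\big]=E\big[L_ce^{\iota\xi T_j}\big]\varphi_{\epsilon_j}(\xi)=E\big[T_je^{\iota\xi T_j}\big]\varphi_{\epsilon_j}(\xi).$$

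The first equality uses independence. The second is (4) if $j$ is slow, and is trivial if $j$ is prompt. On the interval around $0$ where $\varphi_{X_j}$ does not vanish, it follows that

$$\varphi_{T_j}(\xi)=\exp\int_0^\xi\frac{\iota\,E[X_qe^{\iota sX_j}]}{\varphi_{X_j}(s)}\,ds. \tag{12}$$

Let $X'$ consist of one prompt and one slow member for each latent. Its errors are jointly independent, so on the product of these intervals

$$\varphi_{(L,Y)}(\xi)=\varphi_{X'}(\xi)\prod_j\frac{\varphi_{T_j}(\xi_j)}{\varphi_{X_j}(\xi_j)}. \tag{13}$$

Under the first alternative in A3, this holds everywhere. Under the second, $(L,Y)$ has exponential tails by Jensen's inequality, so its characteristic function near $0$ determines its law. In either case we have the law of $(L,Y)$, and Theorem 1 gives $f$ and $D$. □

Every formula used after the clustering is an identity in any model with the output diagram. So no other such model, even one with exceptional parameters, can fit the same distribution with different dynamics, apart from the stated changes of units.

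## 5. LINEAR GAUSSIAN EXAMPLES

Three examples show that the roles of slow indicators, generic rates and purity cannot simply be dropped.

Let $dL=-ML\,dt+D^{1/2}dW$ with constant $D$, and put $R=\Phi M^T\Phi^{-1}$. Then $E[L(-s)\mid L(0)]=e^{-Rs}L(0)$ and $D=R\Phi+\Phi R^T$. Every pair $(\Phi,R)$ with $\Phi$ and $R\Phi+\Phi R^T$ positive definite arises in this way.

Let $\lambda_i$ now denote the row of all loadings of $X_i$. The regression coefficients of $X_i$ on $L$ are $r_i=a_i\lambda_i(a_iI+R)^{-1}$ if $i$ is slow, and $r_i=\lambda_i$ if $i$ is prompt. By (3), with $1/\infty=0$,

$$cov(X_i-\epsilon_i,\;X_j-\epsilon_j)=r_i\Phi r_j^T+\frac{r_iDr_j^T}{a_i+a_j}. \tag{14}$$

These covariances and the law of the errors determine the law of $X$.

Suppose that a matrix $\Delta\ne0$ satisfies $r_i\Delta=0$ for every slow $i$. Add a small multiple of $\Delta$ to $R$, keeping $\Phi$, the loadings and the rates fixed. This changes the dynamics, but it changes neither the $r_i$ nor (14).

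**Case 1: a latent without slow indicators.** Let $k\ge2$ and $M=R=I$, with correlated latents, and suppose no slow indicator loads on $L_k$. Then $\Delta=e_ke_1^T$ has the property above. It adds a nonzero nilpotent matrix to $M$, and so creates an edge. No number of slow indicators of the other latents can detect it.

**Case 2: exceptional rates.** Let

$$R=\begin{pmatrix}3&-2\\2&-1\end{pmatrix},\qquad (a_1,a_2)=(1/2,\,5),$$

with one pure slow indicator per latent. Both eigenvalues of $R$ equal $1$, so a suitable $\Phi$ exists. Both $r_1$ and $r_2$ are proportional to $(-1,4)$, so $\Delta=(4,1)^Te_1^T$ has the property above. Thus "almost every" in Theorem 1 cannot be replaced by "every".

**Case 3: no purity.** Replace the latent process by its time reversal. This exchanges $M$ and $R$ and preserves $\Phi$ and $D$. Give each slow indicator the new loadings $r_i(a_iI+M)/a_i$. Then $r_i$ and (14) are unchanged. If slow indicators may have arbitrary cross-loadings, the data cannot distinguish the latent process from the same process run backward.

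## 6. FUTURE WORK

The main practical problem is estimation. Deconvolution and differentiation are ill conditioned, so nonparametric recovery may need large samples. A usable implementation would also need a faster search than the substitution tests of Section 3. We do not claim that twelve indicators per latent is the smallest possible number.

Several modelling restrictions remain. The respondents share one stationary law, every state variable of the diffusion has indicators, and slow indicators follow first-order kinetics. The permitted impurities are cross-loadings and correlated errors, but not the direct effects between indicators that FOFC allows. We also do not know whether Theorem 1 extends to processes with jumps, or whether an arbitrary nonlinear diffusion can be recovered when no indicator is prompt.
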